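# A DUALITY THEOREM BASED ON EUCLIDEAN TRIANGLES SEPARATING THREE CONVEX SETS IN A HADAMARD SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawasaki proved that the least length of a tripod joining three convex sets in $R^n$ equals the greatest width of a separating triangular cylinder, provided that a non-degenerate minimal tripod exists. We prove this equality for any three nonempty closed convex sets and positive weights in any Hadamard space, assuming only that the infimal length is positive. A triangular cylinder is now the inverse image of a planar triangle, possibly degenerate, under a 1-Lipschitz map into the Euclidean plane. Among proper geodesic spaces with locally unique geodesics, the equality characterizes Hadamard spaces. Its analogue for five sets is false.

**Key words.** duality theorem, triangular cylinder, Hadamard space, Fermat–Torricelli problem, separation theorem

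**AMS subject classifications.** 49N15, 53C23, 90C25

## 1. Introduction

In the planar three-phase partition problem [14], three interfaces meet at a junction and their total length is minimized. Kawasaki [9] studied the case in which they end on three convex sets, and found a dual problem over separating triangles. In [10] he passed to $R^n$, where the dual variables are triangular cylinders, that is, inverse images of triangles under orthogonal projections. The primal problem makes sense in any metric space $(X,d)$:

$$(P)\qquad \begin{array}{ll}\text{Minimize}&\displaystyle\sum_{i=1}^3\sigma_i\,d(x_0,x_i)\\ \text{subject to}&x_0\in X,\quad x_i\in C_i\ (i=1,2,3),\end{array}$$

where $\sigma_i>0$ and the sets $C_i\subset X$ are nonempty.

We treat closed convex sets in a Hadamard space, that is, a complete CAT(0) space. Examples are Hilbert spaces, Hadamard manifolds, trees, Euclidean buildings, and simple polygons with their path metric. Our main result, Theorem 4.3, says that if $\inf(P)>0$, then $\inf(P)$ is still certified by one Euclidean triangle, possibly degenerate. The orthogonal projection is replaced by a 1-Lipschitz map $X\to R^2$. We assume no smoothness, local compactness or finiteness of dimension, and $(P)$ need not have a solution. In a Hilbert space of dimension at least two the map can be taken to be an orthogonal projection, so the theorem contains the duality of [10].

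In normed spaces, $(P)$ is well understood through convex analysis; see Jahn, Kupitz, Martini and Richter [8] and Hieu and Cuong [5]. On a Hadamard manifold, the inverse exponential map at an optimal junction reduces it to the linear case. The difficulty lies in singular spaces, where the first-order condition is only an inequality and the tangent cone is not linear. For such spaces, Lewis, López-Acedo and Nicolae [12] obtained an optimality condition for a sum of two convex functions and a separation theorem for two sets, assuming local compactness and extendable geodesics. Hirai [6] and Gutiérrez and Nevanlinna [4] developed conjugacy theories based on Busemann functions and on metric functionals. These works do not produce a map into the plane.

The closest idea is due to Izeki and Nayatani [7]. They consider 1-Lipschitz maps from the support of a measure into a Hilbert space that preserve distances to the barycenter, and ask whether the barycenter can be preserved too. In cones over finite projective planes it cannot. We need such a map for only three points, but it must be defined on the whole space. We prove that it always exists (Theorem 3.1) by a maximum principle on the space of shapes of triangles.

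Section 2 recalls Kawasaki's theorem and the comparison geometry that we use. Section 3 realizes three balanced directions in the plane. Section 4 defines the dual problem and proves weak and strong duality. Section 5 gives a converse and a counterexample for five sets.

Throughout, *short* means 1-Lipschitz, $|\cdot|$ is the Euclidean norm, and $\|\lambda\|_1=\sum_i|\lambda_i|$. Geodesics are minimizing and have unit speed. We write $\mathrm{E}_\theta$ for the mean over $\theta\in[0,2\pi]$.

## 2. Preliminaries

The result to be extended is the following.

**Theorem 2.1** ([10, Theorem 4.3]). *Let $C_1,C_2,C_3\subset R^n$ be closed convex sets with nonempty interior, and let $\sigma_i=1$. If $(P)$ has a minimal solution whose four points are distinct, then $\min(P)$ is the maximum width of a triangular cylinder separating the three sets. Here the width is the smallest height of the cross-section.*

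A weighted version is given in [10, Theorem 5.3].

We follow the terminology of [3]. In particular, in a CAT(1) space only points at distance less than $\pi$ need be joined by geodesics. For a complete CAT(1) space $\Sigma$, put $\angle(\xi,\eta)=\min\{d(\xi,\eta),\pi\}$. The cone $C(\Sigma)$ consists of the points $r\xi$ with $r\ge0$ and $\xi\in\Sigma$, where all the points $0\xi$ are identified. It carries the pairing and metric

$$\langle r\xi,s\eta\rangle=rs\cos\angle(\xi,\eta),\qquad d(r\xi,s\eta)^2=r^2+s^2-2\langle r\xi,s\eta\rangle .$$

We identify $\xi$ with $1\xi$. For $v\in\Sigma$, the triangle inequality shows that $r\xi\mapsto r(\cos\angle(\xi,v),\sin\angle(\xi,v))$ is short. Hence so is $\langle\cdot,v\rangle$.

We use the following standard facts; see [3, Chapters II.1–II.3] and [1, Chapter 2].

**(F1)** (Berestovskii) The cone over a complete CAT(1) space is a Hadamard space.

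**(F2)** (Nikolaev) At a point of a CAT(0) or CAT(1) space, the completed space of directions, with the angle metric, is CAT(1).

**(F3)** In a CAT(0) space, the angles of a geodesic triangle are at most those of its comparison triangle. The same holds in a CAT(1) space if the perimeter is less than $2\pi$. In particular, let $p$ be a point of a Hadamard space with completed space of directions $\Sigma_p$. Then the map $\log_p$ into $C(\Sigma_p)$, which sends $y$ to $d(p,y)$ times the direction of $y$, is short.

**(F4)** (First variation) Let $\gamma$ be a geodesic starting at $p$, and let $q\ne p$, with $d(p,q)<\pi$ in the CAT(1) case. The right derivative of $d(\gamma(t),q)$ at $0$ is minus the cosine of the angle between $\gamma$ and $[p,q]$.

**(F5)** On a Hadamard space, every continuous convex function that tends to infinity at infinity has a minimizer. The distance to a nonempty closed convex set $C$ is convex. Each point $p$ has a nearest point $q\in C$, and $d(p,y)^2\ge d(p,q)^2+d(q,y)^2$ for all $y\in C$.

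## 3. Three balanced directions

A *triple* $v$ consists of a complete CAT(1) space $\Sigma$ and points $v_1,v_2,v_3\in\Sigma$. We call it *balanced* for $\lambda\in[0,\infty)^3$ if

$$\sum_{i=1}^3\lambda_i\cos\angle(\xi,v_i)\le0\qquad\text{for all }\xi\in\Sigma. \tag{3.1}$$

This is the form of the first-order condition at a junction. Taking $\xi=v_k$ gives $\lambda_k\le\lambda_i+\lambda_j$ whenever $\{i,j,k\}=\{1,2,3\}$. For any $\lambda$ satisfying these three inequalities, there are unit vectors $e_i\in R^2$ with

$$\lambda_1e_1+\lambda_2e_2+\lambda_3e_3=0. \tag{3.2}$$

The vectors $\lambda_ie_i$ are determined by $\lambda$ up to a common orthogonal transformation. We call $\lambda$ *strict* if the three inequalities are strict, and *normalized* if $\|\lambda\|_1=1$.

**Theorem 3.1.** *Let $v$ be balanced for $\lambda$, and let $e_i$ be unit vectors satisfying (3.2). Then there is a positively homogeneous short map $F:C(\Sigma)\to R^2$ such that, for each $i$ with $\lambda_i>0$,*

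$$F(v_i)=e_i\qquad\text{and}\qquad\langle F(y),e_i\rangle\ge\langle y,v_i\rangle\quad\text{for all }y\in C(\Sigma). \tag{3.3}$$

We first measure how far the conclusion can fail. Let $\mathcal F$ be the set of positively homogeneous short maps $C(\Sigma)\to R^2$. By Tychonoff's theorem it is compact under pointwise convergence. For any triple $v$, balanced or not, and $a=(a_1,a_2,a_3)\in(R^2)^3$, put

$$W_v(a)=\max_{F\in\mathcal F}\sum_i\langle F(v_i),a_i\rangle .$$

This function of $a$ is continuous and invariant under orthogonal transformations, and $0\le W_v(a)\le\sum_i|a_i|$. So for $\lambda$ satisfying the triangle inequalities, the *defect*

$$\delta_v(\lambda)=\|\lambda\|_1-W_v(\lambda_1e_1,\lambda_2e_2,\lambda_3e_3)\in[0,\|\lambda\|_1]$$

is well defined and positively homogeneous in $\lambda$. We must show that it vanishes when $v$ is balanced for $\lambda$.

The first lemma deals with nearly flat triangles.

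**Lemma 3.2.** *If $v$ is balanced for $\lambda$ and $\{i,j,k\}=\{1,2,3\}$, then $\delta_v(\lambda)\le2(\lambda_i+\lambda_j-\lambda_k)$.*

*Proof.* Let $k=3$ and $\varepsilon=\lambda_1+\lambda_2-\lambda_3$. For $i=1,2$, put $x_i=1+\langle v_i,v_3\rangle\ge0$ and $y_i=1+\langle e_i,e_3\rangle\ge0$. By (3.1) at $v_3$ and by (3.2),

$$\lambda_1x_1+\lambda_2x_2\le\varepsilon,\qquad\lambda_1y_1+\lambda_2y_2=\varepsilon .$$

The map $F=\langle\cdot,v_3\rangle e_3$ belongs to $\mathcal F$, and

$$\sum_{i=1}^3\lambda_i\langle F(v_i),e_i\rangle=\lambda_3+\sum_{i=1}^2\lambda_i(1-x_i)(1-y_i)\ge\|\lambda\|_1-2\varepsilon.\qquad\square$$

The second lemma is a mean value inequality. It rests on the classical fact that the Minkowski mean of the rotated copies of an ellipse is a disc. Let $R_\theta$ be the rotation by $\theta$. For $t>0$, put

$$A_\theta=\gamma_t\begin{pmatrix}1+t&0\\0&1\end{pmatrix}R_\theta .$$

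By rotation invariance we can choose $\gamma_t>0$ so that

$$\mathrm E_\theta|A_\theta k|=|k|\qquad(k\in R^2). \tag{3.4}$$

No $A_\theta$ is a similarity. As $t\to0$, the ratio $|A_\theta k|/|k|$ tends to $1$ uniformly in $\theta$ and $k\neq0$.

**Lemma 3.3.** *Let $a_1+a_2+a_3=0$ in $R^2$, and put $\lambda_i=|a_i|$ and $\lambda_i^\theta=|A_\theta a_i|$. Then $\mathrm E_\theta\lambda^\theta=\lambda$, and every triple $v$ satisfies*

$$\delta_v(\lambda)\le\mathrm E_\theta\,\delta_v(\lambda^\theta).$$

*Proof.* The first assertion follows from (3.4). Let $\theta_j=2\pi j/N$ for $j=1,\dots,N$. Choose $F_j\in\mathcal F$ attaining $W_v(A_{\theta_j}a)$, where $A_\theta a=(A_\theta a_i)_i$, and set

$$F=\frac1N\sum_jA_{\theta_j}^TF_j .$$

For a unit vector $k$,

$$\langle k,F(y)-F(y')\rangle\le\frac1N\sum_j|A_{\theta_j}k|\;d(y,y').$$

By (3.4), these Riemann sums tend to $1$ uniformly in $k$. So $F$ is positively homogeneous and $L_N$-Lipschitz, with $L_N\to1$. Therefore

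$$\frac1N\sum_jW_v(A_{\theta_j}a)=\sum_i\langle F(v_i),a_i\rangle\le L_NW_v(a).$$

In the limit, $\mathrm E_\theta W_v(A_\theta a)\le W_v(a)$. Since $\sum_iA_\theta a_i=0$ and $\mathrm E_\theta\|\lambda^\theta\|_1=\|\lambda\|_1$, this is the claim. $\square$

Changing the weights may destroy the balance. The third lemma restores it by passing to a space of directions. A related use of iterated logarithm maps occurs in [13].

If $\mu$ is strict, its unit vectors $e_i$ are pairwise non-parallel, so a quadratic form $q$ on $R^2$ is determined by the three values $q(e_i)$. Hence

$$\max_{|k|=1}|q(k)|\le\kappa(\mu)\max_i|q(e_i)| \tag{3.5}$$

for some constant $\kappa(\mu)$. The $e_i$ can be chosen continuously in $\mu$, so $\kappa$ can be taken locally bounded on the set of strict vectors.

**Lemma 3.4.** *Let $\mu$ be strict and normalized, and suppose that $v$ is not balanced for $\mu$. Then there is $x\in\Sigma$ with the following property. Put*

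$$c_i=\cos\angle(x,v_i),\quad s_i=\sin\angle(x,v_i),\quad c=\max_i|c_i|,\quad\beta=\sum_i\mu_ic_i,\quad\mu_i'=\mu_is_i .$$

*Then $\beta>0$, and there is a triple $v'$, balanced for $\mu'$, such that*

$$\delta_v(\mu)\le\delta_{v'}(\mu')+(1+2\kappa(\mu))\beta c. \tag{3.6}$$

*Proof.* Let $g(\xi)=\sum_i\mu_i\cos\angle(\xi,v_i)$, so that $\sup g>0$. By (F1) and (F5), the function

$$\sum_i\mu_id(r\xi,v_i)^2=r^2-2rg(\xi)+1$$

has a minimizer on $C(\Sigma)$. Its infimum is $1-(\sup g)^2$, so $g$ attains its supremum at some $x$. For this $x$ we have $0<\beta\le c$.

Let $\Sigma'$ be the completed space of directions of $\Sigma$ at $x$, together with an extra point $*$ at distance $\pi$ from all others. By (F2) it is a complete CAT(1) space. For $\xi\in\Sigma$, let $\xi'$ be the direction of $[x,\xi]$ if $0<\angle(x,\xi)<\pi$, and let $\xi'=*$ otherwise. This defines the triple $v'$.

We check that $v'$ is balanced. Let $\gamma$ be a geodesic from $x$ with direction $\omega$. The right derivative of $\cos\angle(\gamma(t),v_i)$ at $0$ is $s_i\cos\angle(\omega,v_i')$. If $s_i>0$, this is (F4). If $s_i=0$, it holds because the cosine has critical points at $0$ and $\pi$. Since $x$ maximizes $g$, we get $\sum_i\mu_i'\cos\angle(\omega,v_i')\le0$. The inequality extends to the completion by continuity, and it is clear at $*$.

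Next let $\xi,\eta\in\Sigma$, $a=\angle(x,\xi)$ and $b=\angle(x,\eta)$. We claim that

$$\cos\angle(\xi,\eta)\le\cos a\cos b+\sin a\sin b\cos\angle(\xi',\eta'). \tag{3.7}$$

If $a$ or $b$ belongs to $\{0,\pi\}$, this follows from the triangle inequality. If $\angle(\xi,\eta)=\pi$ or $a+b+\angle(\xi,\eta)\ge2\pi$, the left side is at most $\cos(a+b)$, which is at most the right side. In the remaining case, (3.7) follows from (F3) and the spherical law of cosines.

By (3.7), the norm-preserving map $r\xi\mapsto(r\cos a,(r\sin a)\xi')$ from $C(\Sigma)$ to the Euclidean product $R\times C(\Sigma')$ is short. Choose unit vectors $e_i'\in R^2$ with $\sum_i\mu_i'e_i'=0$, and a positively homogeneous short map $F':C(\Sigma')\to R^2$ with

$$\delta_{v'}(\mu')=\sum_i\mu_i'\bigl(1-\langle F'(v_i'),e_i'\rangle\bigr).$$

Applying $F'$ to the second factor gives a positively homogeneous short map $G:C(\Sigma)\to R\times R^2$ with $G(v_i)=(c_i,s_iF'(v_i'))$.

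Let $e_i$ be the unit vectors belonging to $\mu$. The vectors $(c_i-\beta,s_ie_i')$ have $\mu$-weighted sum zero, and up to a factor this is the only linear relation among the $e_i$. So there is a linear map $B:R^2\to R^3$ with

$$Be_i=(c_i-\beta,\ s_ie_i').$$

We have $\bigl||Be_i|^2-1\bigr|=|\beta^2-2\beta c_i|\le3\beta c$. Applying (3.5) to $|Bk|^2-|k|^2$ gives $\|B\|\le1+2\kappa(\mu)\beta c$. The map $B^TG$ is positively homogeneous and $\|B\|$-Lipschitz, and $0\le\delta_v(\mu)\le1$. Hence

$$\sum_i\mu_i\langle G(v_i),Be_i\rangle\le\|B\|\,(1-\delta_v(\mu))\le1-\delta_v(\mu)+2\kappa(\mu)\beta c .$$

On the other hand, since $s_i^2\le s_i$,

$$\sum_i\mu_i\langle G(v_i),Be_i\rangle=1-\beta^2-\sum_i\mu_is_i^2\bigl(1-\langle F'(v_i'),e_i'\rangle\bigr)\ge1-\beta c-\delta_{v'}(\mu').$$

These two inequalities give (3.6). $\square$

*Proof of Theorem 3.1.* Let $\delta^*\in[0,1]$ be the supremum of $\delta_v(\lambda)$ over all normalized $\lambda$ and all triples $v$ balanced for $\lambda$, in all complete CAT(1) spaces. Suppose that $\delta^*>0$.

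Let $K$ be the set of limits of normalized sequences $\lambda^n$ for which there are triples $v^n$, balanced for $\lambda^n$, with $\delta_{v^n}(\lambda^n)\to\delta^*$. This set is nonempty, and it is compact by a diagonal argument. By Lemma 3.2 all its elements are strict.

Choose $\lambda\in K$ of largest Euclidean norm, with corresponding sequences $\lambda^n$ and $v^n$. Choose $a_i^n\in R^2$ with $|a_i^n|=\lambda_i^n$ and $\sum_ia_i^n=0$. Passing to a subsequence, we may assume that $a_i^n\to a_i$.

There are positive constants $\rho,M,\eta$ such that every normalized $\mu$ with $\|\mu-\lambda\|_1\le2\eta$ is strict and satisfies $\min_i\mu_i\ge\rho$ and $1+2\kappa(\mu)\le M$. Decreasing $\eta$ and discarding finitely many $n$, we arrange that

$$M\eta\le\delta^*\rho/4,\qquad\|\lambda^n-\lambda\|_1\le\eta .$$

Put

$$m^n(\theta)=\sum_i|A_\theta a_i^n|,\qquad\mu_i^n(\theta)=|A_\theta a_i^n|/m^n(\theta).$$

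Fix $t>0$ so small that $m^n(\theta)\ge1/2$ and $\|\mu^n(\theta)-\lambda^n\|_1\le\eta$ for all $n$ and $\theta$. Lemma 3.3 gives

$$\mathrm E_\theta\,m^n(\theta)=1,\qquad\delta_{v^n}(\lambda^n)\le\mathrm E_\theta\bigl[m^n(\theta)\,\delta_{v^n}(\mu^n(\theta))\bigr]. \tag{3.8}$$

Fix $n$ and $\theta$, and write $\mu=\mu^n(\theta)$. If $v^n$ is not balanced for $\mu$, apply Lemma 3.4. If it is balanced, put $v'=v^n$, $\mu'=\mu$ and $c_i=c=\beta=0$, so that (3.6) still holds. In both cases $\sum_i\lambda_i^nc_i\le0$, because $v^n$ is balanced for $\lambda^n$. Therefore

$$\beta\le\sum_i(\mu_i-\lambda_i^n)c_i\le\eta c .$$

By the definition of $\delta^*$,

$$\delta_{v'}(\mu')\le\delta^*\sum_i\mu_i\sqrt{1-c_i^2}\le\delta^*(1-\rho c^2/2).$$

Together with (3.6), these estimates yield

$$\delta_{v^n}(\mu^n(\theta))\le\delta_{v'}(\mu')+M\eta c^2\le\delta^*-\delta^*\rho c^2/4. \tag{3.9}$$

Thus the continuous functions $\theta\mapsto\delta^*-\delta_{v^n}(\mu^n(\theta))$ are nonnegative. By (3.8) they tend to $0$ in $L^1$, and so almost everywhere along a subsequence.

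Let $m(\theta)$ and $\mu(\theta)$ be the limits of $m^n(\theta)$ and $\mu^n(\theta)$, and take a $\theta$ at which this convergence holds. Then (3.9) forces $c\to0$ and $\delta_{v'}(\mu')\to\delta^*$ as $n\to\infty$. In particular $\mu'\to\mu(\theta)$ and $\|\mu'\|_1\to1$. Since each $v'$ is balanced for $\mu'$, it follows that $\mu(\theta)\in K$.

We have shown that $\mu(\theta)\in K$ for almost every $\theta$. By (3.4),

$$\lambda=\mathrm E_\theta[m(\theta)\mu(\theta)],\qquad\mathrm E_\theta\,m(\theta)=1 .$$

The choice of $\lambda$ and the strict convexity of $|\cdot|^2$ now give $\mu(\theta)=\lambda$ for almost every $\theta$. For such a $\theta$, the quadratic form $|A_\theta k|^2-m(\theta)^2|k|^2$ vanishes at the three pairwise non-parallel vectors $a_i$. It therefore vanishes identically, so $A_\theta$ is a similarity. This contradiction shows that $\delta^*=0$.

Now let $v$, $\lambda$ and $e_i$ be as in the theorem. Since $\delta_v(\lambda)=0$, some $F\in\mathcal F$ satisfies $F(v_i)=e_i$ whenever $\lambda_i>0$. For such $i$, expand $|F(y)-re_i|^2\le d(y,rv_i)^2$, divide by $2r$, and let $r\to\infty$. This gives the inequality in (3.3). $\square$

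## 4. Duality theorem

We describe a triangle by its barycentric coordinates, so that triangles with parallel sides are included.

**Definition 4.1.** *A triangle is a triple of affine functions $t_1,t_2,t_3$ on $R^2$, not all constant, with $t_1+t_2+t_3=1$. Put*

$$\Delta=\{t_1\ge0,\ t_2\ge0,\ t_3\ge0\},\qquad H_i^-=\{t_i\le0\},\qquad h_i=1/|\nabla t_i|\in(0,\infty].$$

*A triangular cylinder in a metric space $X$ consists of a triangle and a short map $F:X\to R^2$. It separates $\{C_i\}_{i=1}^3$ if $F(C_i)\subset H_i^-$ for every $i$. Its width is $\min_i\sigma_ih_i$.*

If the gradients $\nabla t_i$ span $R^2$, then $\Delta$ is an ordinary triangle with heights $h_i$. Otherwise we call the triangle *degenerate*. When $\Delta$ is an ordinary triangle and $F$ is an orthogonal projection of $R^n$, the set $F^{-1}(\Delta)$ and its weighted width are those of [10].

The dual problem is

$$(D)\qquad\text{Maximize the width over all triangular cylinders separating }\{C_i\}_{i=1}^3 .$$

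**Theorem 4.2** (Weak duality). *In any metric space, a separating triangular cylinder has width at most $\inf(P)$.*

*Proof.* Let $w$ be the width, and let $(x_0,\dots,x_3)$ be feasible for $(P)$. Since $t_i(F(x_i))\le0$,

$$1=\sum_it_i(F(x_0))\le\sum_i\frac{d(x_0,x_i)}{h_i}\le\frac1w\sum_i\sigma_id(x_0,x_i).\qquad\square$$

In particular, $(D)$ is infeasible when $\inf(P)=0$.

**Theorem 4.3** (Strong duality). *Let $C_1,C_2,C_3$ be nonempty closed convex subsets of a Hadamard space $X$, and let $\sigma_i>0$. If $\inf(P)>0$, then $(D)$ has an optimal solution and*

$$\max(D)=\inf(P). \tag{4.1}$$

*Moreover, the following hold.*

(a) *If $X$ is a Hilbert space of dimension at least two, an optimal $F$ can be chosen to be the orthogonal projection onto a plane.*

(b) *If $(P)$ has a minimal solution with $x_0\neq x_i$ for $i=1,2,3$, then every optimal triangle has heights $h_i=\min(P)/\sigma_i$. For equal weights it is a regular triangle.*

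*Proof.* Put $\alpha=\inf(P)$ and fix $o\in X$. We first construct a short map $F:X\to R^2$ and vectors $a_i\in R^2$ such that

$$\sum_ia_i=0,\qquad|a_i|\le\sigma_i,\qquad\sum_i\langle a_i,F(y_i)\rangle\ge\alpha\quad\text{for all }y_i\in C_i. \tag{4.2}$$

For large $n$, the closed convex sets $C_i^n=\{y\in C_i\mid d(o,y)\le n\}$ are nonempty. The function $\varphi(r)=\sqrt{r^2+n^{-2}}$ is convex and increasing on $[0,\infty)$, and

$$\varphi'(0)=0,\qquad0\le\varphi'\le1,\qquad r\varphi'(r)\ge r-1/n .$$

By (F5), the function $\sum_i\sigma_i\varphi(d(\cdot,C_i^n))$ has a minimizer $p$. Let $q_i$ be the point of $C_i^n$ nearest to $p$, and put $r_i=d(p,q_i)$ and $\lambda_i=\sigma_i\varphi'(r_i)$. Let $v_i\in\Sigma_p$ be the direction of $q_i$. If $r_i=0$, then $\lambda_i=0$ and we choose $v_i$ arbitrarily.

The point $p$ also minimizes $\sum_i\sigma_i\varphi(d(\cdot,q_i))$. By (F4) and continuity, $v$ is balanced for $\lambda$. Let $e_i$ be unit vectors satisfying (3.2), and let $F_n$ be the composition of $\log_p$ with the map given by Theorem 3.1. It is short by (F3).

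Suppose that $r_i>0$ and $y\in C_i^n$. By (F5) and (F3),

$$d(p,y)^2-r_i^2\ge d(q_i,y)^2\ge r_i^2+d(p,y)^2-2r_i\langle\log_py,v_i\rangle .$$

So $\langle\log_py,v_i\rangle\ge r_i$, and (3.3) gives $\langle F_n(y),e_i\rangle\ge r_i$. The vectors $a_i^n=\lambda_ie_i$ have sum zero and satisfy $|a_i^n|\le\sigma_i$. For $y_i\in C_i^n$ we obtain

$$\sum_i\langle a_i^n,F_n(y_i)\rangle\ge\sum_i\sigma_ir_i\varphi'(r_i)\ge\alpha-\frac1n\sum_i\sigma_i .$$

Adding a constant vector to $F_n$ does not change the left side, so we may assume that $F_n(o)=0$. By Tychonoff's theorem, $(F_n,a^n)$ has a cluster point $(F,a)$ under pointwise convergence. Any given points $y_i\in C_i$ lie in $C_i^n$ for all large $n$, so $(F,a)$ satisfies (4.2).

By (4.2), the numbers $b_i=\inf_{y\in C_i}\langle a_i,F(y)\rangle$ are finite, and $b=b_1+b_2+b_3\ge\alpha>0$. The functions

$$t_i(z)=\frac{b_i-\langle a_i,z\rangle}{b}$$

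form a triangle with $F(C_i)\subset H_i^-$. Its heights are $h_i=b/|a_i|\ge\alpha/\sigma_i$, so the width is at least $\alpha$. With Theorem 4.2, this proves (4.1).

(a) In a Hilbert space, (3.1) says that $\sum_i\lambda_iv_i=0$. In place of Theorem 3.1 we may then use the orthogonal projection onto a plane containing the vectors $\lambda_iv_i$. The maps $F_n$ are affine, and so is $F$. Write $\langle a_i,F(y)\rangle=\langle n_i,y-o\rangle$ with $n_i\in X$. Then $\sum_in_i=0$ and $|n_i|\le\sigma_i$. Hence (4.2) also holds with the $n_i$ in place of the $a_i$, and with the orthogonal projection onto a plane containing them in place of $F$.

(b) For a minimal solution and an optimal cylinder, equality holds throughout the proof of Theorem 4.2. Since $d(x_0,x_i)>0$, this forces $\sigma_ih_i=\alpha$. For equal weights, the three gradients $\nabla t_i$ have equal length and sum zero, so the triangle is regular. $\square$

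**Remark 4.1.** Parts (a) and (b) give Theorem 2.1 and its weighted version. Part (a) by itself also follows from Fenchel duality. Degenerate triangles are needed already in the plane, for example when $C_1$ and $C_2$ are disjoint half-planes.

**Remark 4.2.** Shortness of $F$ bounds the Lipschitz constant of every linear combination of the functions $t_i\circ F$ by its Euclidean value. This is stronger than bounding the three functions separately. For a regular triangle, the three separate bounds would only make $F$ Lipschitz with constant $2/\sqrt3$.

## 5. The role of the curvature and of the number of sets

We first prove a converse of Theorem 4.3. A geodesic space has *locally unique geodesics* if every point has a neighborhood any two points of which are joined by only one geodesic in the space. It is *proper* if closed balls are compact. Complete connected Riemannian manifolds have both properties. For Riemannian manifolds, a related criterion for nonpositive curvature, based on the circumradius of three points, is given in [2].

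**Theorem 5.1.** *Let $X$ be a proper geodesic space with locally unique geodesics. Then $X$ is a Hadamard space if and only if $\sup(D)=\inf(P)$ for any three distinct one-point sets and any positive weights.*

*Proof.* Necessity follows from Theorem 4.3. Assume the equality of values.

Let $\gamma:[0,l]\to X$ be the only geodesic from $x_1$ to $x_2$, and let $x_3\in X$. Take a comparison triangle with vertices $\bar x_1=(0,0)$, $\bar x_2=(l,0)$ and $\bar x_3$. Put

$$g(t)=d(x_3,\gamma(t)),\qquad\bar g(t)=|\bar x_3-(t,0)| .$$

We claim that

$$g(t)\le\bar g(t)\qquad\text{for some }t\in(0,l). \tag{5.1}$$

If $\bar x_3\in[\bar x_1,\bar x_2]$, then $x_3$ lies on $\gamma$ by uniqueness, and $g=\bar g$. If $\bar x_3$ lies elsewhere on the same line, (5.1) follows from the triangle inequality.

Otherwise $\bar g$ is strictly convex, and $s=\bar g'(l/2)$ lies in $(-1,1)$. Use the weights $(N-s,N,1)$ with $N\ge1$. For any short $F:X\to R^2$, the map $\bar x_i\mapsto F(x_i)$ is short. By Kirszbraun's theorem [11], a short map from a subset of $R^2$ into $R^2$ extends to a short map on all of $R^2$. Apply Theorem 4.2 in the plane to the points $F(x_i)$, taking the image of $(l/2,0)$ as the junction. This gives

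$$\inf(P)=\sup(D)\le Nl-sl/2+\bar g(l/2).$$

Since $X$ is proper, $(P)$ has an optimal junction $y_N$. It satisfies

$$N\bigl(d(y_N,x_1)+d(y_N,x_2)-l\bigr)+d(y_N,x_3)-s\,d(y_N,x_1)\le\bar g(l/2)-sl/2 .$$

As $|s|<1$, the points $y_N$ are bounded, and the expression in parentheses tends to $0$. By uniqueness of $\gamma$, a subsequence converges to some $\gamma(t)$. Then

$$g(t)-st\le\bar g(l/2)-sl/2\le\bar g(t)-st .$$

The last inequality is strict at $t=0$ and $t=l$, where $g=\bar g$. So $t\in(0,l)$, which proves (5.1).

Now let $\gamma$ be any geodesic and $z\in X$, and put $\psi(t)=d(z,\gamma(t))^2-t^2$. Since $\bar g(t)^2-t^2$ is affine, (5.1) shows that every sufficiently short interval has an interior point at which $\psi$ does not exceed its chord over that interval. If $\psi$ exceeded such a chord somewhere, the closure of a component of the set where it does so would violate this property. Hence $\psi$ is locally convex, and therefore convex. Convexity of $\psi$ for all $z$ and $\gamma$ is the CAT(0) inequality, and a proper space is complete. $\square$

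For more than three sets, one would replace the triangle by a Euclidean simplex and let $F$ take values in a Hilbert space. If the sets are points $x_i$ and the weights are $1$, the proof of Theorem 4.2 bounds the resulting width by

$$V(F)=\min_z\sum_i|z-F(x_i)| .$$

The next result shows that there can be a gap for five points. The space is one of those studied in [7].

**Theorem 5.2.** *There are a proper two-dimensional Hadamard space $X$ and points $x_1,\dots,x_5\in X$ such that*

$$\sup_FV(F)<\min_{x\in X}\sum_{i=1}^5d(x,x_i),$$

*where $F$ ranges over all short maps from $X$ into Hilbert spaces.*

*Proof.* Let $\Sigma$ be the point–line incidence graph of the Fano plane, with edges of length $\pi/3$. Its shortest cycles have length $2\pi$, so it is CAT(1). Let $X=C(\Sigma)$, with apex $o$. Let $x_5$ be a line of the Fano plane, and let $x_1,\dots,x_4$ be the four points not on it.

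The function $g(\xi)=\sum_i\cos\angle(\xi,x_i)$ equals $-3$ at $x_5$ and $-3/2$ at every other vertex. Along each edge it satisfies $g''+g=0$, so its values there are nonnegative combinations of its values at the two ends. Thus $g\le0$ on $\Sigma$. Since $d(x,x_i)\ge1-\langle x,x_i\rangle$, the minimum in the theorem equals $5$ and is attained at $o$.

To compute the supremum, we may assume that $F(o)=0$ and project onto the span of the $F(x_i)$. So it suffices to consider maps into $R^5$, and the supremum is attained by compactness. It is at most $5$.

Suppose that $V(F)=5$. Then the $u_i=F(x_i)$ are unit vectors and $z=0$ is a minimizer, so $\sum_{i=1}^5u_i=0$. If a vertex $\xi$ is adjacent to $x_i$ and $s>0$, then $|F(s\xi)-u_i|^2\le1-s+s^2$. Consequently

$$\langle F(s\xi),u_i\rangle\ge(s-s^2)/2. \tag{5.2}$$

Let $\ell$ be the line through $x_1,x_2$, and let $\ell'$ be the line through $x_3,x_4$. They meet in a point $q$ of the line $x_5$. Put $Q=u_1+u_2$ and $Q'=u_3+u_4$, so that $Q+Q'=-u_5$. Since $d(s\ell,sq)=d(s\ell',sq)=s$, inequality (5.2) gives

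$$\begin{aligned}s(|Q|+|Q'|)&\ge\langle F(s\ell)-F(sq),Q\rangle+\langle F(s\ell')-F(sq),Q'\rangle\\&=\langle F(s\ell),Q\rangle+\langle F(s\ell'),Q'\rangle+\langle F(sq),u_5\rangle\\&\ge\tfrac52(s-s^2).\end{aligned}$$

Dividing by $s$ and letting $s\to0$, we get $|Q|+|Q'|\ge5/2$, and hence $|Q|^2+|Q'|^2\ge25/8$. The same holds for each of the three pairings of $x_1,\dots,x_4$. Adding them gives

$$\frac{75}8\le\sum_{1\le i<j\le4}|u_i+u_j|^2=8+|u_1+u_2+u_3+u_4|^2=9,$$

a contradiction. $\square$

## 6. Concluding remark

The proof of Theorem 3.1 uses the number three through the fact that a triangle is determined by its side lengths. The weights therefore fix the Euclidean model, and the ellipses of Lemma 3.3 can be read as changes of weights. A closed polygon with more sides is not determined in this way.

Theorem 5.2 shows that duality by Euclidean simplices fails for five sets. By repeating a point and splitting its weight, it also fails for every larger number of sets. We do not know whether four convex sets in a Hadamard space always admit an exact duality by tetrahedra.
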